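# A SHORT PROOF OF THE V-CYCLE ERROR BOUND FOR MULTILEVEL STOCHASTIC COLLOCATION IN QUADRATIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kouri's error bound for one two-level V-cycle of MG/OPT applied to sparse-grid discretizations of a linear-quadratic control problem. The hypotheses and the constant are unchanged. The Hessians are bounded and uniformly positive-definite on a Hilbert space, the coarsest problem and the line search are solved exactly, and the smoother is the conjugate gradient method. The proof rests on one observation: an exact line search reduces the squared error by a quotient whose numerator is the same on both levels. The coarse-grid correction is then estimated in one line, without studying a spectrum or choosing or bounding a step length. Under the same hypotheses, one further inequality gives an explicit bound for any number of levels.

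**Key words.** PDE optimization, MG/OPT, sparse grids, line search, conjugate gradients

**AMS subject classifications.** 49M15, 65F10, 65K05, 65N55

## 1. Introduction

When a PDE with random coefficients constrains an optimization problem, every quadrature point in the sample space costs a PDE solve. Kouri [7] shifts much of this cost to small quadrature rules by running Nash's MG/OPT algorithm [8] on a hierarchy of sparse grids. Van Barel and Vandewalle [12] later combined MG/OPT with multilevel Monte Carlo. The error analysis in [7] treats convex quadratic objectives and culminates in an explicit bound for one two-level V-cycle [7, Thm. 6.10]. This note reproves that theorem. The work counts of [7], and its first-order convergence result for nonquadratic objectives, are separate matters that we do not revisit.

The bound is a product of three factors. Two come from the classical estimate for conjugate gradients (CG). The third comes from the coarse-grid correction, and nearly all of the original proof is devoted to it. That proof represents the cycle by recursively defined operators, reduces the factor to a spectral radius, encloses the spectrum of the pencil formed by the two Hessians, and separately encloses the step length [7, Lem. 6.5–6.9].

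The two-level correction is a step of preconditioned steepest descent, so shorter routes are already available.

- Kantorovich's estimate [4] gives a sharper factor than the one required. Its short proof by Knyazev and Lashuk [6] compares the line search with the best fixed step and computes the norm of the resulting iteration matrix from its extreme eigenvalues.
- One can bound the objective above and below by two auxiliary quadratics, choose a step length, and minimize both bounds. See Boyd and Vandenberghe [1, §§9.3–9.4] and Karimireddy, Stich, and Jaggi [5, §§3, 5]. This gives the required constant and is the earlier work closest to ours.
- One can bound the angle between the search direction and the error, as in the theory of line-search methods [9, §3.2]. This is commonly done with operator square roots.

Our argument eliminates the step length before the levels are compared. What remains are two quotients with a common numerator, and the maximizer of one nearly maximizes the other. The coarse-grid estimate thus needs no iteration operator, spectrum, operator square root, trial step, or auxiliary quadratic. We claim no novelty for the inequality it yields or for its ingredients. The line-search identity is classical (cf. [6, Lem. 4.1]), and the comparison follows the pattern of Céa's lemma [2]. The contribution is this arrangement of the proof, together with its extension to an explicit bound for the full recursive cycle of [7].

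Section 2 lists the assumptions, and Section 3 recalls the algorithm. Section 4 contains the proofs, including that of the CG estimate. Section 5 concludes.

Levels are numbered from $1$ (coarsest) to $K\ge2$ (finest). The controls belong to a real Hilbert space $\mathcal Z$, possibly infinite-dimensional, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We set $0^0=1$.

## 2. Problem Formulation

A sparse grid with points $y_i^k$ and weights $\omega_i^k$ gives the objective

$$
\widehat J_k(z)=\frac12\sum_{i=1}^{Q_k}\omega_i^k\,\|\mathbf Cu(z;y_i^k)-\bar w\|_{\mathcal W}^2+\frac\alpha2\|z\|^2 .
$$

Here $\mathbf C$ is a bounded linear map into a Hilbert space $\mathcal W$, and the state $u(z;y)$ solves a well-posed linear PDE whose right-hand side is continuous and affine in $z$. Consequently,

$$
\widehat J_k(z)=\tfrac12\langle \mathbf H_kz,z\rangle-\langle \mathbf g_k,z\rangle+c_k \tag{2.1}
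$$

with $\mathbf H_k$ bounded and self-adjoint. We use only the form (2.1) and the following assumption. For $K=2$ it consists of conditions (6.1) and (6.16) of [7].

**ASSUMPTION 2.1.** *There are constants $0<a_k\le A_k<\infty$ and $\varepsilon_k\ge0$ such that, for all $s\in\mathcal Z$,*

$$
a_k\|s\|^2\le\langle \mathbf H_ks,s\rangle\le A_k\|s\|^2\quad(1\le k\le K),
$$

$$
\|(\mathbf H_k-\mathbf H_{k-1})s\|\le\varepsilon_k\|s\|\quad(2\le k\le K).
$$

Write $\|s\|_k^2=\langle \mathbf H_ks,s\rangle$, and put

$$
\rho_k=\frac{\sqrt{A_k}-\sqrt{a_k}}{\sqrt{A_k}+\sqrt{a_k}},\qquad
\beta_k=1+\frac{\varepsilon_k}{a_{k-1}},\qquad
\gamma_k=1+\frac{\varepsilon_k}{a_k}.
$$

The numbers $\|s\|_k^2$ and $\|s\|_{k-1}^2$ differ by at most $\varepsilon_k\|s\|^2$, and $\|s\|^2\le\|s\|_j^2/a_j$ for every $j$. Hence

$$
\|s\|_k^2\le\beta_k\|s\|_{k-1}^2,\qquad \|s\|_{k-1}^2\le\gamma_k\|s\|_k^2 . \tag{2.2}
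$$

## 3. The MG/OPT V-Cycle

Given a shift $v_k\in\mathcal Z$, level $k$ works with $\mathcal J_k(z)=\widehat J_k(z)-\langle v_k,z\rangle$. We denote its minimizer by $z_k^*$, so that

$$
-\nabla\mathcal J_k(z)=\mathbf H_k(z_k^*-z),\qquad
\mathcal J_k(z)-\mathcal J_k(z_k^*)=\tfrac12\|z_k^*-z\|_k^2 . \tag{3.1}
$$

The original problem corresponds to $v_K=0$. The cycle analyzed in [7, §6] is as follows.

> **Algorithm 1:** $z_k^+=\mathrm{MG/OPT}(k,z_k^-,v_k)$.
>
> If $k=1$, return $z_1^*$. Otherwise:
>
> 1. **Pre-smoothing.** Apply $T_{1,k}\ge0$ CG iterations to $\mathcal J_k$, starting at $z_k^-$, to obtain $z_{k,1}$.
> 2. **Coarse-grid correction.** Set $v_{k-1}=v_k+\nabla\widehat J_{k-1}(z_{k,1})-\nabla\widehat J_k(z_{k,1})$ and $e_k=\mathrm{MG/OPT}(k-1,z_{k,1},v_{k-1})-z_{k,1}$.
> 3. **Line search.** Set $z_{k,3}=z_{k,1}+\lambda_ke_k$, where $\lambda_k$ minimizes $\mathcal J_k(z_{k,1}+\lambda e_k)$ over $\lambda\in\mathbb R$. Take $\lambda_k=0$ if $e_k=0$.
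> 4. **Post-smoothing.** Apply $T_{2,k}\ge0$ CG iterations to $\mathcal J_k$, starting at $z_{k,3}$, and return the result.

Remark 4.5 shows that $\lambda_k\ge0$ always holds, as [7] requires.

The shift in step 2 makes the gradients of $\mathcal J_{k-1}$ and $\mathcal J_k$ agree at $z_{k,1}$. Call their common value $-r$, and let $x_j=z_j^*-z_{k,1}$ for $j\in\{k-1,k\}$. By (3.1),

$$
\mathbf H_{k-1}x_{k-1}=r=\mathbf H_kx_k . \tag{3.2}
$$

## 4. Error Analysis in the Convex-Quadratic Case

Assumption 2.1 is in force throughout this section.

### 4.1. Conjugate Gradients

We include the textbook Chebyshev estimate [11, Ch. 6] for completeness. It uses the defining property of CG (see [10] for Hilbert spaces): the $T$th iterate from $z$ minimizes $\mathcal J_k$ over

$$
z+\operatorname{span}\{\mathbf H_k^i\nabla\mathcal J_k(z):0\le i<T\}.
$$

**LEMMA 4.1.** *Performing $T$ CG iterations on $\mathcal J_k$ multiplies the error $\|z_k^*-z\|_k$ by at most $\min\{1,2\rho_k^T\}$.*

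*Proof.* Let $x=z_k^*-z$. By (3.1), the new error is the minimum of $\|p(\mathbf H_k)x\|_k$ over polynomials $p$ of degree at most $T$ with $p(0)=1$. By the spectral theorem, $\|p(\mathbf H_k)x\|_k\le\max_{[a_k,A_k]}|p|\,\|x\|_k$.

The choice $p=1$ gives the factor $1$. If $a_k=A_k$ and $T\ge1$, the choice $p(t)=1-t/a_k$ gives $0$. If $a_k<A_k$, take

$$
p(t)=C_T\Big(\frac{A_k+a_k-2t}{A_k-a_k}\Big)\Big/\,C_T\Big(\frac{A_k+a_k}{A_k-a_k}\Big),
$$

where $C_T$ is the Chebyshev polynomial of degree $T$. The numerator has modulus at most $1$ on $[a_k,A_k]$. The denominator equals $C_T\big(\tfrac12(\rho_k+\rho_k^{-1})\big)=\tfrac12(\rho_k^T+\rho_k^{-T})\ge\tfrac12\rho_k^{-T}$. $\square$

### 4.2. Exact Line Search

With $r$ and $x_j$ as in (3.2), define the *gain* of a direction $s\ne0$ on level $j\in\{k-1,k\}$ by

$$
\phi_j(s)=\frac{\langle r,s\rangle^2}{\|s\|_j^2},
$$

and let $\phi_j(0)=0$. The numerator does not depend on $j$, so (2.2) gives

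$$
\phi_{k-1}\le\beta_k\phi_k,\qquad\phi_k\le\gamma_k\phi_{k-1}. \tag{4.1}
$$

**LEMMA 4.2.** *For $j\in\{k-1,k\}$ and $s\in\mathcal Z$,*

$$
\min_{t\in\mathbb R}\|x_j-ts\|_j^2=\|x_j\|_j^2-\phi_j(s). \tag{4.2}
$$

*In particular, $\phi_j(s)\le\phi_j(x_j)=\|x_j\|_j^2$.*

*Proof.* By (3.2), $\|x_j-ts\|_j^2=\|x_j\|_j^2-2t\langle r,s\rangle+t^2\|s\|_j^2$. Minimizing in $t$ gives (4.2). The minimum is nonnegative, and it is zero for $s=x_j$. $\square$

### 4.3. Error Estimation

The next statement is [7, Thm. 6.10].

**THEOREM 4.3.** *Let Assumption 2.1 hold with $K=2$, and write $\varepsilon=\varepsilon_2$. For every initial guess $z_2^-$, one V-cycle of Algorithm 1 satisfies*

$$
\|z_2^*-z_2^+\|_2\le4\sqrt{1-\Big(1+\frac{\varepsilon}{a_1}\Big)^{-1}\Big(1+\frac{\varepsilon}{a_2}\Big)^{-1}}\;\;\rho_2^{\,T_{1,2}+T_{2,2}}\;\|z_2^*-z_2^-\|_2 .
$$

*Proof.* The coarse problem is solved exactly, so $e_2=x_1$. Since $x_1$ maximizes $\phi_1$, (4.1) gives

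$$
\|x_2\|_2^2=\phi_2(x_2)\le\gamma_2\,\phi_1(x_2)\le\gamma_2\,\phi_1(x_1)\le\beta_2\gamma_2\,\phi_2(x_1). \tag{4.3}
$$

By (3.1) and (4.2), the line search therefore leaves the squared error

$$
\|z_2^*-z_{2,3}\|_2^2=\|x_2\|_2^2-\phi_2(x_1)\le\Big(1-\frac1{\beta_2\gamma_2}\Big)\|z_2^*-z_{2,1}\|_2^2 .
$$

By Lemma 4.1, the two smoothing steps contribute the factors $2\rho_2^{T_{1,2}}$ and $2\rho_2^{T_{2,2}}$. $\square$

### 4.4. More Than Two Levels

This subsection is not needed for Theorem 4.3. For $K>2$, the direction $e_k$ only approximates $x_{k-1}$, which adds one inequality to (4.3). Relative accuracy of a subproblem is propagated in a similar way in [5, §5], and recursions of this kind are familiar from multigrid theory (see, e.g., [3]). Define

$$
\sigma_k=\min\{1,2\rho_k^{T_{1,k}}\}\,\min\{1,2\rho_k^{T_{2,k}}\},\qquad
\delta_1=0,\qquad
\delta_k=\sigma_k\sqrt{1-\frac{1-\delta_{k-1}^2}{\beta_k\gamma_k}} .
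$$

Since $\sigma_k\le1\le\beta_k\gamma_k$, induction gives $0\le\delta_k<1$.

**THEOREM 4.4.** *Let Assumption 2.1 hold. For $1\le k\le K$ and all $z_k^-,v_k\in\mathcal Z$, Algorithm 1 satisfies*

$$
\|z_k^*-z_k^+\|_k\le\delta_k\|z_k^*-z_k^-\|_k .
$$

*Moreover,*

$$
\delta_K\le\min\big\{1,\,4\rho_K^{\,T_{1,K}+T_{2,K}}\big\}\sqrt{1-\prod_{k=2}^K\frac1{\beta_k\gamma_k}} . \tag{4.4}
$$

*Proof.* The case $k=1$ is immediate. Let $k\ge2$, assume the claim on level $k-1$, and put $\theta=1-\delta_{k-1}^2>0$. The recursive call starts with error $x_{k-1}$ and ends with error $x_{k-1}-e_k$. Thus

$$
\|x_{k-1}-e_k\|_{k-1}^2\le(1-\theta)\|x_{k-1}\|_{k-1}^2 . \tag{4.5}
$$

The left side is at least the minimum in (4.2) for $j=k-1$ and $s=e_k$. Hence $\phi_{k-1}(e_k)\ge\theta\,\phi_{k-1}(x_{k-1})$. As in (4.3),

$$
\theta\|x_k\|_k^2\le\theta\gamma_k\,\phi_{k-1}(x_k)\le\theta\gamma_k\,\phi_{k-1}(x_{k-1})\le\gamma_k\,\phi_{k-1}(e_k)\le\beta_k\gamma_k\,\phi_k(e_k).
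$$

By (4.2), the line search multiplies the squared error by at most $1-\theta/(\beta_k\gamma_k)$. Lemma 4.1 supplies the factor $\sigma_k$ and completes the induction.

Finally, $\sigma_k\le1$ implies $1-\delta_k^2\ge(1-\delta_{k-1}^2)/(\beta_k\gamma_k)$. It follows that $1-\delta_{K-1}^2\ge\prod_{k=2}^{K-1}(\beta_k\gamma_k)^{-1}$. Inserting this in the definition of $\delta_K$ proves (4.4). $\square$

**REMARK 4.5.** *Expanding (4.5) gives $2\langle r,e_k\rangle\ge\|e_k\|_{k-1}^2$. A nonzero $e_k$ is therefore a descent direction, and $\lambda_k=\langle r,e_k\rangle/\|e_k\|_k^2>0$. Restricting the line search to $\lambda\ge0$ does not change the iterates.*

**REMARK 4.6.** *Since $\delta_K<1$, repeated V-cycles converge linearly to $z_K^*$. If $a_k\ge a>0$ for all $k$ and $\sum_k\varepsilon_k\le E$, then $\prod_k\beta_k\gamma_k\le e^{2E/a}$. In that case (4.4) gives $\delta_K^2\le1-e^{-2E/a}$, regardless of the number of levels.*

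## 5. Conclusions

Apart from the standard CG estimate, the two-level bound of [7] follows from minimizing a scalar quadratic and from the single line (4.3). The same line, with one more inequality, bounds the V-cycle on any number of levels. Both results require quadratic objectives satisfying Assumption 2.1, an exact coarsest solve, exact line searches, and exact Hessian-vector products in CG. They do not cover the inexact Hessian products or the nonlinear state equations also considered in [7].
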